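# A NEARLY OPTIMAL CENTER-LIPSCHITZ CRITERION FOR THE MIDPOINT METHOD WHEN THE SECOND DERIVATIVE VARIES SLOWLY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound from both sides the best possible semilocal convergence criterion for the midpoint method in Banach spaces. Let $\eta$ bound the first Newton step. On the ball of radius $1/L_0$ about the initial point, let $L_0$ be a center-Lipschitz constant of the normalized first derivative and $M$ a Lipschitz constant of the second. If $\mu=M/L_0^2$ is below an absolute constant, the method converges cubically whenever $2L_0\eta\le 1-\exp(-\mu^{-1/15})$. For $2L_0\eta>1$ a solution need not exist. The classical criteria fall short of this limit by an amount proportional to $\mu$, whereas our loss is smaller than every power of $\mu$. We also show that a criterion of Argyros and Khattri admits an equation with no solution.

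**MSC 2010.** 65J15, 65H10, 47J25, 05C05.

**Keywords.** Midpoint method, semilocal convergence, center-Lipschitz condition, majorizing sequence, binary trees.

## 1. INTRODUCTION

Let $X$ and $Y$ be real Banach spaces, let $D\subseteq X$ be convex, and let $F:D\to Y$ be twice Fréchet differentiable. We ask how poor an initial point $x_0$ may be when the equation

$$F(x)=0 \tag{1.1}$$

is solved by the midpoint method [11]

$$y_n=x_n-F'(x_n)^{-1}F(x_n),\qquad x_{n+1}=x_n-F'\big(\tfrac{x_n+y_n}{2}\big)^{-1}F(x_n). \tag{1.2}$$

We write $x_{n+1}=\Phi_F(x_n)$, and we denote open and closed balls by $U(x,r)$ and $\overline U(x,r)$. Argyros and Khattri [4] analyzed (1.2) under the following conditions (**H**), required for all $x,y\in D$:

- (C₁) $F'(x_0)$ has a bounded inverse;
- (C₂) $\|F'(x_0)^{-1}F(x_0)\|\le\eta$;
- (C₃) $\|F'(x_0)^{-1}F''(x)\|\le L$;
- (C₄) $\|F'(x_0)^{-1}(F''(x)-F''(y))\|\le M\|x-y\|$;
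- (C₅) $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le L_0\|x-x_0\|$.

Here $0<L_0\le L$. Throughout, $\mu=M/L_0^2$.

Earlier analyses use scalar majorants or recurrence relations [2, 3, 7, 8]. The two classical criteria quoted in [4] are

$$\eta\le\frac{4M+L^2-L\sqrt{L^2+2M}}{3M\big(L+\sqrt{L^2+2M}\big)}\qquad\text{and}\qquad 2\eta\sqrt{L^2+\tfrac76M}\le1. \tag{1.3}$$

Even when $L=L_0$, they read $2L_0\eta\le1-\frac13\mu+O(\mu^2)$ and $2L_0\eta\le1-\frac7{12}\mu+O(\mu^2)$. Condition (C₅) was brought into [4] in order to weaken them. Yet the majorizing sequence of [4] also loses a multiple of $\mu$ (Lemma 2.1), and the criterion stated there is not sufficient (Example 4.1).

To measure how far such criteria can be improved, assume that

$$\overline U(x_0,1/L_0)\subseteq D. \tag{1.4}$$

Let $\eta^\star(L_0,L,M)$ be the supremum of those $\eta$ for which (1.2) is well defined and converges to a solution, for all spaces and operators satisfying (**H**) and (1.4). We prove that there is an absolute constant $\mu_0>0$ such that

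$$1-\exp\big(-\mu^{-1/15}\big)\ \le\ 2L_0\,\eta^\star(L_0,L,M)\ \le\ 1\qquad(0<\mu\le\mu_0,\ L\ge L_0). \tag{1.5}$$

Thus, to all orders in $\mu$, the optimal criterion is Kantorovich's condition with $L_0$ in place of $L$. The upper bound is elementary, and the lower bound is our main result. We know of no earlier valid criterion for (1.2) that comes within $o(\mu)$ of the upper bound. The result is asymptotic: we do not compute $\mu_0$. Some restriction on $\mu$ is needed for convergence near $2L_0\eta=1$ (Example 4.3).

The difficulty is that, near $2L_0\eta=1$, a relative error in the usual norm estimates can grow ninefold at each step. We therefore restart the estimates repeatedly from the points where $F(z)=9^{-m}F(x_0)$, which (C₅) controls without loss. This is possible because, on quadratic operators, the midpoint method forgets such a restart exponentially fast.

We prove that fact by expanding the iterates over binary trees. Tree expansions of Newton's iterates appear in [5, 6]. Our comparison of two orbits by second moments is in the spirit of the bivariate uniqueness method of [1].

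Section 2 treats scalar and tree-indexed majorizing sequences. Section 3 proves the convergence theorem, and Section 4 contains the examples. The letter $C$ and the symbol $O(\cdot)$ always involve absolute constants.

## 2. MAJORIZING SEQUENCES

The majorizing sequence of [4], in the form used in formulas (3.17) and (3.20) there, is given by $t_0=0$, $s_0=\eta$ and

$$t_{n+1}=s_n+\frac{L(s_n-t_n)^2}{2-L_0(s_n+t_n)},\qquad s_{n+1}=t_{n+1}+\frac{12L(t_{n+1}-s_n)(t_{n+1}-t_n)+7M(s_n-t_n)^3}{24(1-L_0t_{n+1})}.$$

We first show that no analysis of this sequence can give (1.5).

**Lemma 2.1.** *If $t_n\le s_n\le t_{n+1}<1/L_0$ for all $n$, then $1-2L_0\eta\ge\frac7{12}\mu(L_0\eta)^3$.*

*Proof.* By scaling, let $L_0=1$. Put $u=1-t_n$, $p=s_n-t_n$, $d=t_{n+1}-t_n$ and $\Delta_n=u^2-2up$. Since $L\ge1$, we have $d(2u-p)\ge2up$. Hence

$$\Delta_{n+1}=(u-d)^2-L(d-p)d-\tfrac7{12}\mu p^3\le u^2-d(2u-p)-\tfrac7{12}\mu p^3\le\Delta_n-\tfrac7{12}\mu p^3.$$

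The limit of $\Delta_n$ is nonnegative. Therefore $0\le\Delta_1\le1-2\eta-\frac7{12}\mu\eta^3$. □

We turn to quadratic operators. Consider a Banach space with a commutative bilinear product, not necessarily associative, such that $\|ab\|\le\|a\|\|b\|$. We call

$$Q(w)=w-\tfrac12c-\tfrac12w^2,\qquad\|c\|\le1,$$

a *standard* operator. Its derivative is $Q'(w)a=a-wa$. For $\|w\|<1$ the Neumann series gives $\|Q'(w)^{-1}\|\le1/(1-\|w\|)$.

We say that $w$ has *level* $v\in(0,1]$ if

$$\|w\|\le1-v\qquad\text{and}\qquad\|Q(w)\|\le v^2/2.$$

The point $0$ has level $1$. Let $\zeta_Q$ be the fixed point of the contraction $w\mapsto\frac49c+\frac12w^2$ of $\overline U(0,\frac23)$. Then $Q(\zeta_Q)=\frac19Q(0)$, so $\zeta_Q$ has level $\frac13$.

**Lemma 2.2.** *There is an absolute constant $\kappa>0$ with the following property. Let $Q$ be standard and let $w$ have level $v$.*

*(a) The point $\Phi_Q(w)$ is defined and has level $v/3$, and $\|\Phi_Q(w)-w\|\le2v/3$.*

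*(b) Let $P$ be differentiable on $U(0,1)$, with $\|P-Q\|\le\mu$ and $\|P'-Q'\|\le\mu$ there, where $\mu\le\kappa v^2$. Let $\|\tilde w-w\|\le\delta v$ with $\delta\le\kappa$. Then the step (1.2) for $P$ from $\tilde w$ is defined, all its points lie in $U(0,1)$, and*

$$\|\Phi_P(\tilde w)-\Phi_Q(w)\|\le\big(\delta+C\delta^2+C\mu v^{-2}\big)\,\frac v3. \tag{2.1}$$

*Proof.* Let $\|x-w\|\le\delta v$. Put $p=-Q'(x)^{-1}Q(x)$, $\bar x=x+p/2$ and $d=-Q'(\bar x)^{-1}Q(x)$. Since $Q$ is quadratic,

$$d-p=\tfrac12Q'(\bar x)^{-1}p^2,\qquad Q(x+d)=-\tfrac12(d-p)d. \tag{2.2}$$

Also $Q(x)=Q(w)+Q'(x)(x-w)+\frac12(x-w)^2$. We obtain in turn

$$\|Q'(x)^{-1}\|\le\frac1v,\quad\|p\|\le\frac v2,\quad\|Q'(\bar x)^{-1}\|\le\frac4{3v},\quad\|d-p\|\le\frac v6,\quad\|d\|\le\frac{2v}3,$$

exactly when $\delta=0$, and up to factors $1+O(\delta)$ in general. The case $\delta=0$ and (2.2) give (a).

Differentiating $Q'(x)p=-Q(x)$ and $Q'(\bar x)d=-Q(x)$ in a direction $a$ gives

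$$Q'(\bar x)\,\Phi_Q'(x)a=\tfrac12(d-p)a+\tfrac12\,d\,\big[Q'(x)^{-1}(pa)\big].$$

Therefore

$$\|\Phi_Q'(x)\|\le\frac4{3v}\Big(\frac v{12}+\frac v6\Big)(1+O(\delta))=\frac13(1+O(\delta)).$$

Integration along the segment from $w$ to $\tilde w$ proves (2.1) when $P=Q$.

Now take $x=\tilde w$, and let $\tilde p,\tilde d$ be the corresponding steps for $P$. For small $\kappa$ we have $\|P'(x)^{-1}\|=O(1/v)$, and so

$$\tilde p-p=-P'(x)^{-1}\big[(P-Q)(x)+(P'-Q')(x)p\big]=O(\mu/v).$$

Hence $A=P'(x+\tilde p/2)$ satisfies $\|A-Q'(\bar x)\|=O(\mu/v)=O(\kappa v)$. It follows that $\|A^{-1}\|=O(1/v)$ and

$$\tilde d-d=-A^{-1}\big[(P-Q)(x)+(A-Q'(\bar x))d\big]=O(\mu/v).$$

All the points involved have norm at most $1-v/3+O(\kappa v)<1$. This proves (b). □

The points $\Phi_Q(0)$ and $\zeta_Q$ both have level $\frac13$. By part (a), after $j$ further steps each orbit is within $3^{-j-1}$ of its limit. The next lemma says that the two orbits are much closer than this to each other.

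**Lemma 2.3.** *For every standard $Q$ and every $j\ge1$,*

$$\big\|\Phi_Q^{\,j+1}(0)-\Phi_Q^{\,j}(\zeta_Q)\big\|\le C\sqrt j\;2^{-j/2}\,3^{-j}. \tag{2.3}$$

*Proof.* **Step 1: reduction to trees.** Let $\mathcal T$ be the set of finite plane binary trees. A tree is either the leaf $\bullet$ or an ordered pair $(T,T')$ of trees. We write $|T|$ for its number of leaves. On $\ell^1(\mathcal T)$, let $c$ be the indicator of $\bullet$, and define

$$(ab)(\bullet)=0,\qquad(ab)\big((T,T')\big)=\tfrac12\big[a(T)b(T')+b(T)a(T')\big].$$

These data define a standard operator.

Given any other standard operator, send $\bullet$ to its vector $c$, and send $(T,T')$ to the product of the images of $T$ and $T'$. This extends to a multiplicative linear map of norm at most $1$ on $\ell^1(\mathcal T)$. All inverses along the two orbits are Neumann series, so the map carries the orbits in $\ell^1(\mathcal T)$ to the given ones. It therefore suffices to prove (2.3) in $\ell^1(\mathcal T)$. Inequalities in this space are meant coordinatewise.

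For $0<\lambda\le1$, the functional $\chi_\lambda(a)=\sum_Ta(T)\lambda^{|T|}$ is multiplicative. Put $\pi(T)=2^{1-2|T|}$. The generating function of the Catalan numbers gives

$$\chi_\lambda(\pi)=1-\sqrt{1-\lambda}.$$

Moreover $Q(\pi)=0$ and $\zeta_Q(T)=(8/9)^{|T|}\pi(T)$.

We have $\Phi_Q(0)=Q'(c/4)^{-1}(c/2)$. For $i\ge0$, the $i$-th term of this Neumann series is nonnegative, has norm $\frac124^{-i}$, and is supported on trees with $i+1$ leaves. Hence both starting points $w\in\{\Phi_Q(0),\zeta_Q\}$ satisfy

$$w\ge0,\qquad\chi_1(w)=\tfrac23,\qquad\sum_Tw(T)(9/8)^{|T|}\le1. \tag{2.4}$$

**Step 2: the errors.** Fix one of the two starting points $w$. Let $w_{2n}=\Phi_Q^n(w)$, let $w_{2n+1}$ be the Newton point of $w_{2n}$, and put $a_k=\pi-w_k$.

For $k\ge1$, let $k'$ be the largest even integer below $k$, let $k''=k-1$, and put $\bar a_k=\frac12(a_{k'}+a_{k''})$. Both halves of (1.2) then read

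$$w_k=w_{k'}-Q'(\pi-\bar a_k)^{-1}Q(w_{k'}).$$

Since $Q(w_{k'})=-Q'(\pi-\frac12a_{k'})a_{k'}$, we obtain the familiar error identity for quadratic operators (see, e.g., [10, Theorem 17]):

$$a_k=(\pi-\bar a_k)\,a_k+\tfrac12a_{k'}a_{k''}. \tag{2.5}$$

By (2.2), a step from a point $x\ge0$ that has a level and satisfies $Q(x)\le0$ has $0\le p\le d$ and $Q(x+d)\le0$. Solving (2.5) by a Neumann series shows that the errors stay nonnegative. These remarks apply to the orbits of $0$ and of $\zeta_Q$. Hence, for either choice of $w$,

$$\pi\ge a_0\ge a_1\ge\dots\ge0.$$

Put $N_{2n}=3^n$ and $N_{2n+1}=2\cdot3^n$, so that $N_k=N_{k'}+N_{k''}$. The same Neumann series shows by induction that

$$a_k(T)=0\quad\text{if }|T|<N_k. \tag{2.6}$$

With $\sigma=\sqrt{1-\lambda}$ and $e_k=\chi_\lambda(a_k)>0$, identity (2.5) gives

$$e_k\,(2\sigma+e_{k'}+e_{k''})=e_{k'}e_{k''}. \tag{2.7}$$

For $\lambda=1$ it follows that $u_k:=\chi_1(a_k)=1/(3N_k)$, for both orbits. We write $\bar u_k=\chi_1(\bar a_k)$. Thus $\bar u_k\ge u_k$ and $2\bar u_ku_k=u_{k'}u_{k''}$.

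**Step 3: row and column sums.** Introduce an extra index $*$, with $a_*=\pi$. Then (2.5) has the form

$$a_k=\tfrac12\sum_{i,i'}q^k_{ii'}\,a_ia_{i'}\qquad(k\ge1),$$

where $q^k$ is a finite symmetric real matrix that does not depend on the orbit. Let $W_{ki}=\sum_{i'}q^k_{ii'}a_{i'}$. This is the formal partial derivative of the right side of (2.5) with respect to $a_i$. For $i\ne*$, the only entries that can be nonzero are

$$W_{kk}=\pi-\bar a_k,\qquad W_{2n+1,2n}=a_{2n}-a_{2n+1},$$

$$W_{2n+2,2n}=\tfrac12(a_{2n+1}-a_{2n+2}),\qquad W_{2n+2,2n+1}=\tfrac12(a_{2n}-a_{2n+2}).$$

All of them are nonnegative. Along a row,

$$\chi_1(W_{kk})=1-\bar u_k,\qquad\sum_{0\le i<k}\chi_1(W_{ki})\,u_i=u_{k'}u_{k''}-\bar u_ku_k=\bar u_ku_k. \tag{2.8}$$

Along a column we may use the growing weights $\nu_l=2^{\lfloor l/2\rfloor}$:

$$\sum_{l\ge1}\nu_lW_{lr}\le\nu_r\,\pi\qquad(r\ge0). \tag{2.9}$$

Indeed, for $r=2n$ the left side divided by $\nu_r$ is at most

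$$(\pi-a_{2n})+(a_{2n}-a_{2n+1})+(a_{2n+1}-a_{2n+2})\le\pi.$$

For $r=2n+1$ it equals $(\pi-a_{2n})+(a_{2n}-a_{2n+2})\le\pi$.

**Step 4: second moments.** For elements bounded in modulus by a multiple of $\pi$, put $\langle a,b\rangle=\sum_Ta(T)b(T)/\pi(T)$. Then $\langle a,\pi\rangle=\chi_1(a)$. Since $\pi((T,T'))=\frac12\pi(T)\pi(T')$, we also have

$$\langle aa',bb'\rangle=\langle a,b\rangle\langle a',b'\rangle+\langle a,b'\rangle\langle a',b\rangle.$$

Let $b_k$ be the errors of the other orbit, with $b_*=\pi$. By the last identity, the arrays $\langle a_k,a_l\rangle$ and $\langle a_k,b_l\rangle$ both satisfy

$$g_{kl}=\tfrac12\sum_{i,i',r,r'}q^k_{ii'}\,q^l_{rr'}\,g_{ir}\,g_{i'r'}\qquad(k,l\ge1).$$

Their difference $E_{kl}=\langle a_k,a_l-b_l\rangle$ vanishes when $k=*$ or $l=*$. Subtracting the two equations and using the symmetry of $q^k$ and $q^l$, we get

$$E_{kl}=\sum_{i,r\ge0}\langle W_{ki},V_{lr}\rangle\,E_{ir}\qquad(k,l\ge1). \tag{2.10}$$

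Here $V$ is the mean of the matrices $W$ of the two orbits. Its entries in (2.10) are nonnegative and satisfy (2.9).

Put $S_k=\sum_{l\ge0}\nu_l|E_{kl}|$. Both $\langle a_k,a_l\rangle$ and $\langle a_k,b_l\rangle$ lie in $[0,u_l]$, so $S_k\le\sum_l\nu_lu_l=\frac32$. By (2.9) and (2.10),

$$S_k\le|E_{k0}|+\sum_{0\le i\le k}\chi_1(W_{ki})\,S_i\qquad(k\ge1).$$

Moving the term $i=k$ to the left and using (2.8), we find

$$\frac{S_k}{u_k}\le\max_{0\le i<k}\frac{S_i}{u_i}+\frac{|E_{k0}|}{u_k^2}.$$

Now $a_0-b_0=\pm(\zeta_Q-\Phi_Q(0))$, so (2.4) and (2.6) give $|E_{k0}|\le(8/9)^{N_k}$. The series $\sum_kN_k^2(8/9)^{N_k}$ converges, and therefore $S_k\le Cu_k$. In particular $|E_{2j,2j}|\le C\,6^{-j}$. Exchanging the two orbits and adding, we obtain

$$\langle a_{2j}-b_{2j},\,a_{2j}-b_{2j}\rangle\le C\,6^{-j}. \tag{2.11}$$

**Step 5: return to the $\ell^1$ norm.** Choose $\lambda$ so that $\sigma=j3^{-j}$. Then $\sigma\le\frac13$, and hence $1+6\sigma\ge27^\sigma$. By (2.7),

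$$1+2\sigma/e_k=(1+2\sigma/e_{k'})(1+2\sigma/e_{k''}).$$

Since $e_0\le\frac13$, we get $1+2\sigma/e_{2j}\ge(1+6\sigma)^{3^j}\ge27^j$. Thus $e_{2j}\le27^{-j}$ for both orbits.

Split $1=\lambda^{|T|}+(1-\lambda^{|T|})$, and note that $\sum_T\pi(T)(1-\lambda^{|T|})^2\le\sigma$. The Cauchy–Schwarz inequality and (2.11) give

$$\|a_{2j}-b_{2j}\|\le2\cdot27^{-j}+C\,6^{-j/2}\sigma^{1/2}\le C\sqrt j\;2^{-j/2}3^{-j}.$$

This is (2.3). □

**Remark 2.4.** The gain $2^{-j/2}$ comes from the weights in (2.9). They can grow because the derivative in (1.2) is evaluated at the mean of two different points, which produces the factors $\frac12$ in $W_{2n+2,2n}$ and $W_{2n+2,2n+1}$. For Newton's method the same computation gives constant weights and no gain.

## 3. SEMI-LOCAL CONVERGENCE OF THE MIDPOINT METHOD

Assume (**H**), (1.4) and $h:=L_0\eta\le\frac12$. Method (1.2) is invariant under affine changes of the variable and under invertible linear maps of the range. We may therefore replace $F$ by $x\mapsto L_0F'(x_0)^{-1}F(x_0+x/L_0)$. Then $x_0=0$, and on the closed unit ball

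$$\|F(0)\|\le h,\qquad\|F'(x)-I\|\le\|x\|,\qquad\|F''(x)-F''(y)\|\le\mu\|x-y\|. \tag{3.1}$$

In particular $\|F''(0)\|\le1$, and $\|F'(x)^{-1}\|\le1/(1-\|x\|)$ for $\|x\|<1$. We keep this normalization in the lemmas and proofs of this section.

The first lemma supplies the restart points. Its part (a) is the classical contraction argument for the modified Newton method [9].

**Lemma 3.1.** *(a) There are points $z_m$, $m\ge0$, with*

$$F(z_m)=9^{-m}F(0),\qquad\|z_m\|\le1-3^{-m},\qquad\|z_{m+1}-z_m\|\le\tfrac23\,3^{-m}.$$

*They converge to a solution $x^\star$ of (1.1) with $\|x^\star\|\le1-\sqrt{1-2h}$.*

*(b) Put $F_m(w)=3^mF'(z_m)^{-1}F(z_m+3^{-m}w)$. There is a standard operator $Q_m$ such that $\|F_m-Q_m\|\le\mu$ and $\|F_m'-Q_m'\|\le\mu$ on $U(0,1)$. Moreover,*

$$\|3^m(z_{m+1}-z_m)-\zeta_{Q_m}\|\le3\mu. \tag{3.2}$$

*Proof.* (a) By (3.1), the operator $G(x)=x-F(x)$ satisfies

$$\|G(x)-G(y)\|\le\tfrac12(\|x\|+\|y\|)\,\|x-y\|. \tag{3.3}$$

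Let $r=1-\sqrt{1-2h(1-9^{-m})}$. Then $r\le1-3^{-m}$ and $h(1-9^{-m})+r^2/2=r$. Hence $G+9^{-m}F(0)$ is a contraction of $\overline U(0,r)$ into itself. Let $z_m$ be its fixed point. By (3.3),

$$\tfrac23\,3^{-m}\|z_{m+1}-z_m\|\le\|F(z_{m+1})-F(z_m)\|\le\tfrac49\,9^{-m}.$$

The statements about the limit follow.

(b) Define $Q_m$ by the vector $c=-2F_m(0)$ and the product

$$ab=-3^{-m}F'(z_m)^{-1}F''(0)(a,b).$$

Since $\|F'(z_m)^{-1}\|\le3^m$, the operator $Q_m$ is standard. The difference $F_m-Q_m$ vanishes at $0$ together with its derivative. Its second derivative is

$$3^{-m}F'(z_m)^{-1}\big[F''(z_m+3^{-m}w)-F''(0)\big],$$

which has norm at most $\mu$. This gives the first two bounds.

Finally, $\tilde\zeta=3^m(z_{m+1}-z_m)$ has norm at most $\frac23$, and $F_m(\tilde\zeta)=\frac19F_m(0)=Q_m(\zeta_{Q_m})$. Therefore

$$\tfrac13\|\tilde\zeta-\zeta_{Q_m}\|\le\|Q_m(\tilde\zeta)-Q_m(\zeta_{Q_m})\|\le\mu.\qquad□$$

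For small $\mu>0$, choose the integer $j\ge1$ with $(9\sqrt2)^j\le1/\mu<(9\sqrt2)^{j+1}$, and put $\varepsilon=\sqrt j\,2^{-j/2}$. Since $\log2/\log162>2/15$, we have

$$9^j\mu\le\varepsilon,\qquad\varepsilon=o(\mu^{2/15})\quad\text{as }\mu\to0. \tag{3.4}$$

For $n\ge0$, let $m=\max(n-j,0)$ and define the comparison points

$$\xi_n=z_m+3^{-m}\Phi_{Q_m}^{\,n-m}(0),\qquad\xi_n^+=z_m+3^{-m}\Phi_{Q_m}^{\,n-m+1}(0).$$

They exist for all $n$, by Lemma 2.2(a).

**Lemma 3.2.** *If $\mu$ is below an absolute constant, then for all $n\ge0$*

$$\|\xi_n^+-\xi_{n+1}\|\le C\varepsilon\,3^{-n},\qquad\|\xi_n-x^\star\|\le(1+C\varepsilon)\,3^{-n}. \tag{3.5}$$

*Proof.* Suppose that $w$ has level $v\in\{1,\frac13\}$ for $Q_m$, and that $\|\tilde w-w\|\le3\mu$. Put $\rho_i=3^iv^{-1}\|\Phi_{F_m}^i(\tilde w)-\Phi_{Q_m}^i(w)\|$. While $\rho_i$ and $9^i\mu$ are small, Lemma 2.2 shows that the next step is defined and that $\rho_{i+1}\le2\rho_i+C9^i\mu$. By (3.4) and induction, $\rho_i=O(9^i\mu)$ for $i\le j$. Thus

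$$\|\Phi_{F_m}^{\,j}(\tilde w)-\Phi_{Q_m}^{\,j}(w)\|\le C\varepsilon\,3^{-j}. \tag{3.6}$$

If $n<j$, then $\xi_n^+=\xi_{n+1}$. If $n\ge j$, let $m=n-j$ and consider the four points

$$\xi_n^+,\qquad z_m+3^{-m}\Phi_{Q_m}^{\,j}(\zeta_{Q_m}),\qquad\Phi_F^{\,j}(z_{m+1}),\qquad\xi_{n+1}.$$

Consecutive points in this list are within $C\varepsilon3^{-n}$ of each other:

- for the first pair, this is Lemma 2.3;
- for the second, use (3.2) and (3.6) with $w=\zeta_{Q_m}$ and $\tilde w=3^m(z_{m+1}-z_m)$;
- for the third, use (3.6) with $m+1$ in place of $m$ and $w=\tilde w=0$.

In the last two cases we also used the affine invariance of (1.2). This proves the first estimate.

With Lemma 2.2(a) it gives $\|\xi_{n+1}-\xi_n\|\le(\frac23+C\varepsilon)3^{-n}$. Also $\|\xi_n-z_{n-j}\|\le3^{j-n}$ for $n\ge j$, so $\xi_n\to x^\star$. Summation gives the second estimate. □

We now state the main result in the original variables.

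**Theorem 3.3.** *There is an absolute constant $\mu_0>0$ with the following property. Suppose that (**H**) and (1.4) hold, that $0<\mu=M/L_0^2\le\mu_0$, and that $2L_0\eta\le1$. Put $N=\lfloor\mu^{-1/15}\rfloor$.*

*(a) Equation (1.1) has a solution $x^\star$ with $L_0\|x^\star-x_0\|\le1-\sqrt{1-2L_0\eta}$. The first $N$ steps of (1.2) are well defined and stay in $U(x_0,1/L_0)$, and*

$$\|x_n-x^\star\|\le\frac{1+\mu^{1/15}}{3^nL_0}\qquad(0\le n\le N). \tag{3.7}$$

*(b) Suppose in addition that*

$$2L_0\eta\le1-\exp\big(-\mu^{-1/15}\big). \tag{3.8}$$

*Then all the iterates are well defined, stay in $U(x_0,1/L_0)$ and converge to $x^\star$, with*

$$\|x_{n+1}-x^\star\|\le\frac{2L_0^2}{1-2L_0\eta}\,\|x_n-x^\star\|^3\le\tfrac18\|x_n-x^\star\|\qquad(n\ge N). \tag{3.9}$$

*The solution is unique in $\overline U(x_0,1/L_0)$.*

*Proof.* (a) We use the normalization (3.1), and take $x^\star$ from Lemma 3.1. Put $\delta_n=3^n\|x_n-\xi_n\|$, so that $\delta_0=0$.

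Suppose that $x_n$ is defined and $\delta_n\le\kappa$. With $m=\max(n-j,0)$, apply Lemma 2.2(b) to $Q_m$, $F_m$ and

$$w=3^m(\xi_n-z_m),\qquad\tilde w=3^m(x_n-z_m),\qquad v=3^{m-n}.$$

This is allowed for small $\mu$, because $\mu v^{-2}\le9^j\mu\le\varepsilon$. The next step is therefore defined and stays in the open unit ball, and

$$3^{n+1}\|x_{n+1}-\xi_n^+\|\le\delta_n+C\delta_n^2+C\varepsilon.$$

By (3.5), there is an absolute constant $K$ such that

$$\delta_{n+1}\le\delta_n+K\delta_n^2+K\varepsilon. \tag{3.10}$$

By (3.4), we can choose $\mu_0$ so that $\sqrt\varepsilon\le\kappa$ and $2KN\sqrt\varepsilon\le1$. Induction with (3.10) now gives

$$\delta_n\le2K\varepsilon n\le\sqrt\varepsilon\qquad(n\le N).$$

Hence $\|x_n-x^\star\|\le(1+C\varepsilon+\sqrt\varepsilon)3^{-n}$. By (3.4), this implies (3.7) after a further decrease of $\mu_0$.

(b) Put $\Delta=\sqrt{1-2h}$. For small $\mu_0$, (3.7) and (3.8) give

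$$\|x_N-x^\star\|\le6\cdot3^{-\mu^{-1/15}}\le\tfrac14\exp\big(-\tfrac12\mu^{-1/15}\big)\le\Delta/4.$$

Since $\|x^\star\|\le1-\Delta$, the ball $\overline U(x^\star,\Delta/4)$ lies in the open unit ball. On it we have $\|F'(\cdot)^{-1}\|\le4/(3\Delta)$ and $\|F''\|\le1+\mu\le2$.

Let $x=x^\star+e$ lie in this ball. Its Newton point $y$ satisfies

$$\|y-x^\star\|\le\frac4{3\Delta}\|e\|^2\le\frac13\|e\|,$$

so $\bar x=(x+y)/2$ lies in the ball too. Now

$$F'(\bar x)\big(\Phi_F(x)-x^\star\big)=\big[F'(\bar x)-F'(x^\star+\tfrac e2)\big]e+\big[F'(x^\star+\tfrac e2)e-F(x)+F(x^\star)\big].$$

The first term has norm at most $\|y-x^\star\|\|e\|$. The second is the error of the midpoint quadrature rule, and has norm at most $\mu\|e\|^3/24$. Therefore

$$\|\Phi_F(x)-x^\star\|\le\frac4{3\Delta}\Big(\frac4{3\Delta}+\frac1{24}\Big)\|e\|^3\le\frac{2\|e\|^3}{\Delta^2}\le\frac{\|e\|}8.$$

Induction proves (3.9) and the convergence. Uniqueness follows from (3.3), because $\|x^\star\|<1$. □

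**Remark 3.4.**

(1) Condition (C₃) was not used, and part (b) is the lower bound in (1.5).

(2) The factor $3^{-n}/L_0$ in (3.7) cannot be reduced. It is the exact error for the scalar function $x-L_0x^2/2-1/(2L_0)$ with $x_0=0$.

(3) We do not claim that the exponent $1/15$ is best possible. We also do not know whether the margin in (3.8) can be removed for small $\mu$.

(4) A semialgebraic function that is smaller than every power of $\mu$ vanishes near $0$. So, for fixed $L_0$ and $L$, either $\eta^\star=1/(2L_0)$ for all small $M$, or no criterion given by finitely many polynomial inequalities is optimal.

## 4. NUMERICAL EXAMPLES

**Example 4.1.** Let $X=Y=D=\mathbb R$, $x_0=0$ and

$$F(x)=x-\tfrac12L_0x^2-\eta.$$

Conditions (**H**) hold for every $L\ge L_0$ and $M\ge0$, and $F$ has no zero when $2L_0\eta>1$. This proves the upper bound in (1.5).

The same function contradicts [4, Theorem 3.2]. That theorem asserts convergence to a solution when $\eta$ is below the least positive zeros of the functions $h_1,h_2,h_3$ defined in [4, (2.1)–(2.6)]. Take $L_0=L=1$ and $M=0$. With $\gamma=t/(2-t)$ and $\alpha=\gamma^2/(1-\gamma)$, these functions reduce to

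$$h_1=\gamma^2+\gamma-1,\qquad h_2=\gamma(\alpha+2\gamma-1),\qquad h_3=\gamma^2+2\gamma(1+\alpha)-1.$$

For $0<t\le0.52$ we have $\gamma<0.352$ and $\alpha<0.192$, so all three are negative. The criterion of [4] thus admits $\eta=0.52$, although $x-x^2/2=0.52$ has no real solution.

**Example 4.2.** Give $\mathbb R^2$ the norm $\|(t,w)\|=|t-w|+|w|$. Let $D$ be the closed unit ball, let $x_0=0$, and for $0<\mu\le1$ put

$$F(t,w)=\big(t-\tfrac12t^2-\eta,\ w-k(t)\big),\qquad k(t)=\frac\mu4\Big(\frac{t^2}2-\frac{t^3}3\Big).$$

For $|t|\le1$, the number $k'(t)$ lies between $0$ and $t$. Hence (**H**) holds with $L_0=1$ and $M=\mu$, while the least admissible $L$ is $1+\mu/2$. For small $\mu$, the admissible values of $2\eta$ are bounded as follows.

| Criterion | Largest admissible $2\eta$ |
|---|---|
| First criterion in (1.3) | $1-\frac56\mu+O(\mu^2)$ |
| Second criterion in (1.3) | $1-\frac{13}{12}\mu+O(\mu^2)$ |
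| Theorem 3.3 | $1-\exp(-\mu^{-1/15})$ |
| Existence of a solution | $1$ |

For $\eta=\frac12$ we compute $x_1=(\frac23,\frac\mu{32})$ and $F(x_1)=(-\frac1{18},\frac\mu{2592})$. Therefore

$$\|F(x_1)\|=\tfrac12(1-\|x_1\|)^2+\frac\mu{1296}.$$

The inequality $\|F(x)\|\le\frac12(1-\|x\|)^2$ holds at $x_0$, and midpoint steps preserve it for standard operators. Here it fails after one step, by a multiple of $\mu$. So Theorem 3.3 cannot be obtained by propagating this inequality from one iterate to the next.

**Example 4.3.** Without a restriction on $\mu$, the condition $2L_0\eta<1$ does not imply convergence. Choose a smooth function $\varphi:\mathbb R\to[-1,1]$ with

$$\varphi(\tfrac6{25})=-\tfrac{29}{30},\qquad\varphi(\tfrac{21}{40})=-\tfrac{20}{21},\qquad\varphi(\tfrac58)=\tfrac9{10},\qquad\int_0^{5/8}t\varphi(t)\,dt=\tfrac{67}{400}.$$

This is possible because $\frac{67}{400}<\frac{25}{128}=\int_0^{5/8}t\,dt$. On $D=[-1,1]$, with $x_0=0$, let

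$$F(x)=x-\tfrac{12}{25}+\int_0^xt\varphi(t)\,dt.$$

Conditions (**H**) hold with $L_0=1$, $\eta=0.48$ and some finite $L$ and $M$.

Since $F'(\frac6{25})=\frac{96}{125}$, we get $x_1=\frac58$. Next, $F(x_1)=\frac5{16}$ and $F'(x_1)=\frac{25}{16}$, so the second midpoint is $\frac{21}{40}$, where $F'=\frac12$. Hence $x_2=0$, and the method cycles.

## REFERENCES

[1] D. J. Aldous, A. Bandyopadhyay, *A survey of max-type recursive distributional equations*, Ann. Appl. Probab., **15** (2005), 1047–1110.

[2] I. K. Argyros, D. Chen, *The midpoint method for solving nonlinear operator equations in Banach space*, Appl. Math. Lett., **5** (1992), 7–9.

[3] I. K. Argyros, Y. J. Cho, S. Hilout, *On the midpoint method for solving equations*, Appl. Math. Comput., **216** (2010), 2321–2332.

[4] I. K. Argyros, S. K. Khattri, *An improved semilocal convergence analysis for the midpoint method*, J. Numer. Anal. Approx. Theory, **45** (2016) no. 2, 109–127.

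[5] H. Décoste, G. Labelle, P. Leroux, *Une approche combinatoire pour l'itération de Newton-Raphson*, Adv. in Appl. Math., **3** (1982), 407–416.

[6] J. Esparza, S. Kiefer, M. Luttenberger, *Newtonian program analysis*, J. ACM, **57** (2010) no. 6, Article 33.

[7] J. A. Ezquerro, M. A. Hernández, M. A. Salanova, *Remark on the convergence of the midpoint method under mild differentiability conditions*, J. Comput. Appl. Math., **98** (1998), 305–309.

[8] J. A. Ezquerro, M. A. Hernández, M. A. Salanova, *Recurrence relations for the midpoint method*, Tamkang J. Math., **31** (2000), 33–41.

[9] L. V. Kantorovich, G. P. Akilov, *Functional Analysis*, 2nd ed., Pergamon Press, Oxford, 1982.

[10] H. Liang, F. Liu, *Shared physics responses recover hidden rankings in neural operator libraries*, arXiv:2608.20441, 2026.

[11] J. F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, 1964.
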